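\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HRLQ}{\mathsf{HRLQ}}
\newcommand{\MAXRSM}{\mathsf{MAXRSM}}
\newcommand{\MAXSRSM}{\mathsf{MAXSRSM}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Poly}{\mathsf{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lx}{\underline{x}}
\newcommand{\lf}{\underline{f}}
\newcommand{\hf}{\overline{f}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Relaxed Stability under lower quotas: approximation curves\\ that are optimal under the Unique Games Conjecture}
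\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hospital Residents problem with Lower Quotas ($\HRLQ$) under strict preferences. A matching is \emph{relaxed stable} if no unmatched resident is in a blocking pair and no hospital has more blocking residents than its lower quota. Every feasible instance has such a matching that meets all quotas. The largest one was known to be approximable within $\frac32$ and $\NP$-hard to approximate below $\frac{21}{19}$.

We show how the approximability depends on the lower quotas. If every lower quota is at most $\lambda$ times the upper quota, where $0<\lambda\le1$, our polynomial-time algorithm has ratio $1+(1+\sqrt{1-\lambda})^{-2}$ for $\lambda\le\frac{\sqrt5-1}{2}$ and ratio $1+\frac{\lambda}{1+\lambda}$ for larger $\lambda$. If the lower quotas sum to at most $\beta$ times the size of a stable matching, where $0<\beta\le1$, the same algorithm has ratio $1+\frac{\beta}{1+\beta}$. Assuming the Unique Games Conjecture and $\Poly\ne\NP$, both curves are optimal at every point. We also treat a stricter form of relaxed stability used in later work. There the second curve is unchanged, while the optimal ratio, under the same assumptions, falls from $\frac32$ to $\frac54$ once every lower quota is smaller than its upper quota.
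\end{abstract}

\section{Introduction}\label{sec:intro}

Many two-sided markets promise each institution a minimum number of agents. A rural hospital needs some residents in order to function, and a large course needs some teaching assistants. Stable matchings~\cite{GS62} often break such promises. Choosing a different stable matching does not help, since all of them give a hospital the same number of residents~\cite{Roth86}. Some agents must therefore be sent where they would not go on their own.

Krishnaa, Limaye, Nasre and Nimbhorkar~\cite{KLNN} turned this observation into an optimality notion, \emph{relaxed stability}. It excuses as many residents at each hospital as the lower quota demands, and asks for stability from everybody else. Relaxed stable matchings exist whenever the quotas can be met, but they differ in size. The choice of whom to excuse thus decides how many residents are left without a position. This paper is about how well that choice can be made in polynomial time.

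Formally, an $\HRLQ$ instance is a bipartite graph $G=(\RR\cup\HH,E)$ of residents and hospitals, in which each vertex $a$ has a strict order $>_a$ on its neighbours. Each hospital $h$ has integer quotas $0\le q^-(h)\le q^+(h)$, written $[q^-(h),q^+(h)]$. We assume that $q^+(h)\ge1$ and that no vertex is isolated. A matching $M$ gives each resident $r$ at most one hospital $M(r)$, and each hospital $h$ a set $M(h)$ of at most $q^+(h)$ residents. Being unmatched is a resident's worst outcome. A hospital is \emph{fully-subscribed} if $|M(h)|=q^+(h)$, and \emph{under-subscribed} otherwise. The matching is \emph{feasible} if $|M(h)|\ge q^-(h)$ for all $h$. We consider only instances that have a feasible matching.

\begin{definition}[Stable matchings]
An edge $(r,h)\notin M$ \emph{blocks} $M$ if $h>_rM(r)$, and $h$ is under-subscribed or prefers $r$ to a member of $M(h)$. We then call $r$ a \emph{blocking resident}. A matching with no blocking resident is \emph{stable}.
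\end{definition}

\begin{definition}[Relaxed stable matchings~\cite{KLNN}]\label{def:rsm}
A matching $M$ is \emph{relaxed stable} if every blocking resident is matched and each set $M(h)$ contains at most $q^-(h)$ blocking residents.
\end{definition}

The $\MAXRSM$ problem asks for a largest feasible relaxed stable matching. We write $\OPT$ for its size, $Q=\sum_hq^-(h)$ for the total lower quota, and $M_s$ for a stable matching, which need not be feasible. Krishnaa et al.\ gave a $\frac32$-approximation algorithm, proved $\NP$-hardness below $\frac{21}{19}$, and left the gap open.

\head{The role of the lower quotas:}
Without lower quotas the problem is easy, so one expects small lower quotas to be easier than large ones. The known guarantee does not reflect this. Fig.~\ref{fig:example} shows the tight example of~\cite{KLNN} with the upper quota of $h_2$ raised to an arbitrary $q$. Their algorithm may send $r_3$ to $h_2$, and then it matches two residents. Sending $r_2$ there matches all three. So its ratio stays at $\frac32$ even when the only lower quota is a tiny part of its hospital's capacity.

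\begin{figure}[ht]
\[
\begin{array}{l@{\qquad\qquad}l}
r_1: h_1 & [0,1]\ \ h_1: r_2, r_1\\
r_2: h_1,h_2 & [1,q]\ \ h_2: r_2, r_3\\
r_3: h_3,h_2 & [0,1]\ \ h_3: r_3
\end{array}
\]
\caption{An instance with relaxed stable matchings of sizes two and three.}\label{fig:example}
\end{figure}

We measure the lower quotas in two ways, hospital by hospital and in total. Both are easy to compute from the input.

\begin{definition}
Let $\lambda,\beta\in(0,1]$. An instance is \emph{$\lambda$-bounded} if $q^-(h)\le\lambda q^+(h)$ for every $h$. It is \emph{$\beta$-light} if $Q\le\beta|M_s|$.
\end{definition}

\head{A stricter notion:}
Later work~\cite{NNR} excuses a resident only if her hospital cannot spare anybody.

\begin{definition}[Strictly relaxed stable matchings]
A feasible matching $M$ is \emph{strictly relaxed stable} if every blocking resident is matched to a hospital $h$ with $|M(h)|=q^-(h)$.
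\end{definition}

We call the corresponding problem $\MAXSRSM$. A strictly relaxed stable matching is relaxed stable. The two notions agree on feasible matchings when $q^-(h)\in\{0,q^+(h)\}$ for all $h$, and in particular when all quotas are at most one.

\head{Our contributions:}
Assuming the Unique Games Conjecture (UGC)~\cite{Khot02} and $\Poly\ne\NP$, we determine the approximation threshold of both problems for every $\lambda$ and every $\beta$. The algorithms need no assumption. Let
\[
\rho(\lambda)=\begin{cases}
1+\dfrac{1}{(1+\sqrt{1-\lambda})^2} & \text{if } 0<\lambda\le\frac{\sqrt5-1}{2},\\[3mm]
1+\dfrac{\lambda}{1+\lambda} & \text{if } \frac{\sqrt5-1}{2}\le\lambda\le1 .
\end{cases}
\]
This function is continuous and rises from $\frac54$ to $\frac32$. For example, $\rho(\frac12)\approx1.343$.

\head{Results on relaxed stability:}
We begin with the lower bounds.

\begin{theorem}\label{thm:hard}
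Assume the UGC, and fix $\lambda,\beta\in(0,1]$ and $\delta>0$. It is $\NP$-hard to approximate $\MAXRSM$
\begin{enumerate}[label=(\Roman*)]
\item within $\rho(\lambda)-\delta$ on $\lambda$-bounded instances;
\item within $1+\frac{\beta}{1+\beta}-\delta$ on $\beta$-light instances, even when all quotas are at most one.
\end{enumerate}
\end{theorem}

A recent preprint~\cite{OAI26} announces a proof of the UGC. Given that result, all our lower bounds are plain $\NP$-hardness results. One algorithm, which is told neither $\lambda$ nor $\beta$, meets both bounds.

\begin{theorem}\label{thm:algo}
There is a deterministic polynomial-time algorithm that, for every feasible $\HRLQ$ instance, finds a feasible relaxed stable matching $M$ with $|M|\ge|M_s|$ and
\begin{equation}\label{eq:main}
\OPT\ \le\ |M|+\frac{Q\,|M|}{Q+|M|}.
\end{equation}
Its approximation ratio is at most $\rho(\lambda)$ on $\lambda$-bounded instances, and at most $1+\frac{\beta}{1+\beta}$ on $\beta$-light instances.
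\end{theorem}

Every instance is $1$-bounded, so under the UGC the gap left in~\cite{KLNN} closes at $\frac32$. However, $\frac32$ is only the common endpoint of the two curves. It is beaten for every $\lambda<1$ and for every $\beta<1$.

\head{Results on strict relaxed stability:}
For the stricter notion, the dependence on $\lambda$ is a single jump.

\begin{theorem}\label{thm:strict}
The following hold for $\MAXSRSM$.
\begin{enumerate}[label=(\Roman*)]
\item A deterministic polynomial-time algorithm finds a strictly relaxed stable matching $M$ with $|M|\ge|M_s|$ that satisfies~\eqref{eq:main}, where $\OPT$ is now the optimum of $\MAXSRSM$. Its ratio is at most $\frac32$ in general, at most $1+\frac{\beta}{1+\beta}$ on $\beta$-light instances, and at most $\frac54$ if $q^-(h)<q^+(h)$ for all $h$.
\item Under the UGC, it is $\NP$-hard to improve any of these ratios by a positive constant. For $\frac54$ this holds on $\lambda$-bounded instances, for every fixed $\lambda\in(0,1)$.
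\end{enumerate}
\end{theorem}

Table~\ref{tab:summary} collects these results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Problem} & {\bf All instances} & {\bf $\lambda$-bounded, $\lambda<1$} & {\bf $\beta$-light}\\ \hline
$\MAXRSM$ & $3/2$ & $\rho(\lambda)$ & $1+\beta/(1+\beta)$\\ \hline
$\MAXSRSM$ & $3/2$ & $5/4$ & $1+\beta/(1+\beta)$\\ \hline
\end{tabular}
\caption{Each ratio is achieved in polynomial time, and is optimal assuming the UGC and $\Poly\neq\NP$. The upper bounds of $3/2$ were known~\cite{KLNN,NNR}.}\label{tab:summary}
\end{table}

\head{Related work:}
Other responses to lower quotas include minimizing the number of blocking pairs~\cite{HIM16} and envy-freeness~\cite{FITUY15,Yokoi20}. Limaye~\cite{Limaye} studies the parameterized complexity of relaxed stability. Nasre, Nimbhorkar and Ranjan~\cite{NNR} and Cs\'aji~\cite{Csaji} extend the $\frac32$-approximation to ties and to lower quotas on both sides. Their models contain maximum stable matching with ties, for which Dudycz, Manurangsi and Marcinkowski~\cite{DMM} show that $\frac32$ is optimal under the Small Set Expansion Hypothesis. That lower bound comes from the ties and does not cover strict preferences. Goko et al.~\cite{GMMY} obtain ratios that depend on the quotient of the two quotas for a different objective, namely satisfying lower quotas by breaking ties.

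Our gadget resembles that of Askalidis et al.~\cite{AIKMP} for socially stable matchings. The reduction uses the biased long code and its analysis through cores~\cite{DS05,KR08}, and tests that sample many neighbours~\cite{BK09,Svensson}. We add preference lists ordered by the length of random walks. Together with region growing in the spirit of~\cite{LR99}, this lets us avoid any expansion assumption on the unique game.

Guiding proposals by a linear program comes from work on one-sided ties~\cite{IMY14,LP19}. Splitting proposals and rounding afterwards appears in~\cite{HK15}, and parallel copies of edges appear in~\cite{Csaji} and its predecessors. In our algorithm the linear program sets the \emph{capacities} of the copies in a stable allocation problem~\cite{BB02}, and also limits how highly a hospital ranks them.

\medskip\noindent{\em Organization of the paper:}
Section~\ref{sec:hard} proves all the lower bounds with one reduction. Section~\ref{sec:algo} gives the algorithm for $\MAXRSM$, and Section~\ref{sec:strict} adapts it to $\MAXSRSM$. Section~\ref{sec:disc} lists open problems.

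\section{Relaxed stability: Hardness and Inapproximability}\label{sec:hard}

In this section we prove Theorem~\ref{thm:hard} and Theorem~\ref{thm:strict}(II). We first recall two standard tools. Their short proofs are in Appendix~\ref{app}.

\subsection{Unique games and biased families}

A \emph{unique game} consists of a regular bipartite graph with sides $V$ and $V'$, a label set $\Sigma$, and a bijection of $\Sigma$ on every edge. A labelling of the vertices satisfies an edge if the bijection maps the label of its end in $V$ to the label of its end in $V'$. The \emph{value} of the game is the largest fraction of edges that a labelling satisfies. We use the UGC in the following form~\cite{Khot02,Svensson}: for all $\eta,\sigma>0$ there is a label set for which it is $\NP$-hard to distinguish value at least $1-\eta$ from value at most $\sigma$.

Replace each vertex of $V$ by $\lceil1/\sigma\rceil$ copies with the same constraints, and keep the name $V$. This does not change the value. A \emph{step} from $v\in V$ follows a uniformly random edge to $V'$ and then a uniformly random edge back to $V$. A \emph{walk} is a sequence of such steps. By composition, each step and each walk carries a bijection from the labels of its start to the labels of its end. Let $P$ be the transition matrix of a step.

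\begin{lemma}\label{lem:walks}
The matrix $P$ is symmetric and its entries are at most $\sigma$. Moreover, for a uniformly random start $v_0\in V$:
\begin{enumerate}[label=(\alph*)]
\item If the value is at least $1-\eta$, some labelling of $V$ satisfies a step from $v_0$ with probability at least $1-2\eta$.
\item If the value is at most $\sigma$, then for all $L,L':V\to\Sigma$ and all $i\ge1$, a walk $v_0,\dots,v_i$ maps $L(v_0)$ to $L'(v_i)$ with probability at most $\sigma$.
\end{enumerate}
\end{lemma}

Let $\mu_p$ be the distribution of a subset of $\Sigma$ that contains each label independently with probability $p$. A family of subsets is \emph{down-closed} if it contains all subsets of its members.

\begin{lemma}\label{lem:core}
For all $0<\epsilon<\tau<1$ there is an integer $J$, independent of $\Sigma$, with the following property. Every down-closed family $\DD$ with $\mu_\tau(\DD)\ge\epsilon$ has a \emph{core} $C\subseteq\Sigma$ with $|C|\le J$ and
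\[
\Pr_{A\sim\mu_{\tau-\epsilon}}[\,A\in\DD\mid A\cap C=\emptyset\,]\ \ge\ 1-\epsilon .
\]
\end{lemma}

\subsection{The reduction}

\noindent{\bf Parameters:}
Fix rationals $\alpha\in[0,1]$ and $\nu\in(0,1]$ such that $\kappa=1-\nu+\alpha\nu$ is positive. Put $\tau=\kappa/(\nu+\kappa)$, so that
\begin{equation}\label{eq:balance}
\tau\nu=(1-\tau)\kappa=\frac{\nu\kappa}{\nu+\kappa}.
\end{equation}
Fix a rational $\epsilon\in(0,\tau)$ and take $J$ from Lemma~\ref{lem:core}. Let $p=\tau-\epsilon$, $\Lambda=(1-p)^{-J}$, $K=\lceil1/\epsilon\rceil$ and $\gamma_1=\epsilon$. For $j=1,\dots,K$ define
\[
d_j=\Big\lceil\frac{8\Lambda^2}{\epsilon^2\gamma_j^2}\Big\rceil,\qquad a_j=\sum_{i\le j}2^id_i,\qquad \gamma_{j+1}=\frac{\epsilon\gamma_j}{a_j}.
\]
The $\gamma_j$ decrease and the $d_j$ increase. Let $\eta=\epsilon/(2a_K)$, and choose $\sigma>0$ with $2^K\sigma\le\gamma_K/2$ and $4^KJ^2\sigma\le1/d_K$. We start from a unique game with these $\eta$ and $\sigma$.

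\head{Reduction:}
The instance $G'$ has one gadget for each $v\in V$. The gadget has $n$ \emph{regular} residents, and we put $N=n|V|$. Its main hospitals are called \emph{tests}. They have a common upper quota $q$ and $\nu n$ seats in total. Each test $b$ carries an outcome of the following experiment.
\begin{itemize}
\item Choose $A_b\subseteq S_b\subseteq\Sigma$. Each label independently lies in $A_b$ with probability $p$, and in $S_b\setminus A_b$ with probability $\epsilon$.
\item Independently, for each $j\le K$, choose $d_j$ independent walks of $2^j$ steps from $v$. These are the walks of \emph{scale} $j$.
\end{itemize}
Each outcome is carried by a number of tests proportional to its probability. Among the tests with the same outcome, the average lower quota is $\alpha q$. We arrange this in one of two ways. In the \emph{uniform} version, $q$ is the denominator of $\alpha$ and every test has quotas $[\alpha q,q]$. In the \emph{unit} version, $q=1$, an $\alpha$ fraction of these tests have quotas $[1,1]$, and the others have $[0,1]$.

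The rest of the gadget is as follows.
\begin{itemize}
\item Each test $b$ has $q$ \emph{own} residents. They are regular, and each has \emph{signature} $S_r=S_b$.
\item The other $(1-\nu)n$ regular residents are \emph{spare}. Their signatures are distributed exactly as $\mu_\tau$. Hence so are the signatures of all $n$ regular residents.
\item Each test also has $q$ \emph{extra} residents, who are not regular.
\item Each regular resident has a private \emph{fallback} hospital with quotas $[0,1]$.
\item If $\nu<1$, there is a \emph{depot} hospital with lower quota $(1-\nu)n$. Its upper quota may be any number that is at least $n$.
\end{itemize}
All parameters are constants. So a polynomially bounded $n$ makes all these counts integers, and $G'$ can be built in polynomial time. Its total lower quota is $Q=\kappa N$.

Let $b$ be a test of gadget $v$, and let $r$ be a regular resident of a gadget $u\ne v$. We say that $r$ and $b$ are \emph{linked at scale $j$} if some prefix of a scale-$j$ walk of $b$ ends at $u$ and its bijection $\pi$ satisfies $\pi(A_b)\subseteq S_r$.

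\head{Preference lists:}
The lists are in Fig.~\ref{fig:prefs}. A test sorts its linked residents by the least scale at which they are linked to it, smaller scales first. All remaining choices of order are arbitrary.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r@{\ :\ \ }p{0.7\textwidth}}
regular resident & her own test (if any), linked tests, her fallback, the other tests and the depot of her gadget\\
extra resident & her test\\
test & the regular residents of its gadget that are not its own, its own residents, linked residents, its extra residents\\
fallback & its resident\\
depot & the regular residents of its gadget
\end{tabular}
\caption{Preference lists in $G'$.}\label{fig:prefs}
\end{figure}

\head{Stable and feasible matchings in $G'$:}
Assign all own residents to their tests. Sending the spare residents to their fallbacks gives a stable matching, so $|M_s|=N$. Sending them to their depots gives a feasible matching, which we call $M_0$.

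\subsection{Correctness of the reduction}

Extra residents get seats only if some regular residents retreat to their fallbacks. A resident at her fallback, in turn, keeps the extra residents out of all tests linked to her. A good labelling separates these two effects.

\begin{lemma}\label{lem:yes}
If the game has value at least $1-\eta$, then $G'$ has a feasible relaxed stable matching of size at least $(1+\tau\nu-2\epsilon)N$. This matching is strictly relaxed stable in the unit version, and also if $\alpha=0$.
\end{lemma}

\begin{proof}
Let $L$ be the labelling from Lemma~\ref{lem:walks}(a). Call a test $b$ of gadget $v$ \emph{open} if $L(v)\in A_b$ and $L$ satisfies all $a_K$ steps of its walks. The fraction of open tests is at least $p(1-2\eta a_K)\ge\tau-2\epsilon$.

In gadget $v$, call the own residents of open tests \emph{movers}. There are at most $\tau\nu n$ of them. Call a regular resident $r$ \emph{releasable} if $L(v)\notin S_r$, and she is either spare or among the $q^-(b)$ lowest ranked own residents of her test $b$. No mover is releasable. The gadget has exactly $(1-\tau)\kappa n$ releasable residents, which equals $\tau\nu n$ by~\eqref{eq:balance}.

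Start from $M_0$. Give each mover the seat of a distinct releasable resident of her gadget, and send that resident to her fallback. Fill each open test with its extra residents. Every test is still fully-subscribed, and every depot still holds exactly its lower quota. So the matching is feasible, and it has the claimed size.

We show that only movers and residents at depots can block. An own resident who stayed has her first choice. So does a matched extra resident. A test that is not open is filled with regular residents of its gadget, and hence blocks with no extra or linked resident.

It remains to consider a resident $r$ of a gadget $u$ who is at her fallback. Her own test, if she has one, is filled with residents it prefers to her. If she were linked to an open test $b$ of a gadget $v$ through a bijection $\pi$, then $L(u)=\pi(L(v))\in\pi(A_b)\subseteq S_r$. This is impossible because $r$ is releasable. So $r$ does not block.

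Each test $b$ receives at most $q^-(b)$ movers, so the matching is relaxed stable. In the two special cases, a test that receives a mover has $q^-(b)=q^+(b)$, which gives strictness.
\end{proof}

For the converse, the difficulty is that links are edges and can be used by the matching. Residents may migrate along them, so that extra residents are matched in one part of the game while fallbacks are used in a distant part. The ordering by scale rules this out.

\begin{lemma}\label{lem:no}
If the game has value at most $\sigma$, then every relaxed stable matching $M$ of $G'$ has size at most $(1+9\epsilon)N$.
\end{lemma}

\begin{proof}
A regular resident who is unmatched or at a depot blocks with her fallback. Hence all regular residents are matched, and each depot holds at most $(1-\nu)n$ of them. We must show that at most $9\epsilon N$ extra residents are matched.

Let $T$ be the set of residents at their fallbacks. None of them blocks, because fallbacks have lower quota zero. Let $W\subseteq V$ be the set of gadgets with at least $\epsilon n$ residents in $T$. For $1\le j\le K+1$, let $\phi_j(v)$ be the probability that a walk from $v$ is in $W$ after at least one of its first $2^j$ steps. Put
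\[
Z_j=\{v\in V:\phi_j(v)\ge\gamma_j\}.
\]
These sets increase with $j$. So we can fix $j\le K$ with $|Z_{j+1}\setminus Z_j|\le\epsilon|V|$.

\begin{claim}\label{cl:cover}
$|W\setminus Z_j|\le\epsilon|V|$.
\end{claim}
\begin{proof}
Let $U=W\setminus Z_1$. On $U$ we have $P^2\mathbf 1_U\le\phi_1<\epsilon$. By the symmetry of $P$ and the Cauchy--Schwarz inequality,
\[
\epsilon|U|\ \ge\ \langle\mathbf 1_U,P^2\mathbf 1_U\rangle\ =\ \|P\mathbf 1_U\|^2\ \ge\ |U|^2/|V| .\qedhere
\]
\end{proof}

\begin{claim}\label{cl:escape}
At most an $\epsilon$ fraction of all tests lie in a gadget of $Z_j$ and have a walk of scale at most $j$ that visits $V\setminus Z_{j+1}$.
\end{claim}
\begin{proof}
For $i\le2^j$ we have $\gamma_jP^i\mathbf 1_{Z_j}\le P^i\phi_j\le\phi_{j+1}$. So $P^i\mathbf 1_{Z_j}<\gamma_{j+1}/\gamma_j$ outside $Z_{j+1}$. By the symmetry of $P$, a walk from a uniform $v_0$ has $v_0\in Z_j$ and $v_i\notin Z_{j+1}$ with probability at most $\gamma_{j+1}/\gamma_j=\epsilon/a_j$. The walks in question have $a_j$ steps in total, and a union bound finishes the proof.
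\end{proof}

\begin{claim}\label{cl:miss}
At most a $2\epsilon$ fraction of all tests lie in a gadget of $Z_j$ and are linked at scale $j$ to no resident of $T$.
\end{claim}
\begin{proof}
For $u\in W$, let $\DD_u$ consist of all subsets of signatures of residents of $T$ in gadget $u$. It is down-closed and $\mu_\tau(\DD_u)\ge\epsilon$. Let $C_u$ be a core of $\DD_u$.

Fix $v\in V$, and let $b$ be a random test of its gadget. Let $\mathcal E$ be the event that $b$ is linked at scale $j$ to no resident of $T$. Say that a walk \emph{hits} if it visits $W\setminus\{v\}$, and let $\psi$ be the probability that a scale-$j$ walk hits. If the $i$-th scale-$j$ walk of $b$ hits, let $u_i$ be its first vertex in $W\setminus\{v\}$, and let $\pi_i$ be the bijection up to that visit. Put $C^i=\pi_i^{-1}(C_{u_i})$ and
\[
Y_i=\frac{\mathbf 1[A_b\cap C^i=\emptyset]}{(1-p)^{|C^i|}} .
\]
If the walk does not hit, put $Y_i=0$. Then $0\le Y_i\le\Lambda$ and $\Ex Y_i=\psi$. Let $Y$ be the average of $Y_1,\dots,Y_{d_j}$.

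The event $\mathcal E$ implies $\pi_i(A_b)\notin\DD_{u_i}$ for every walk that hits. The set $A_b$ has distribution $\mu_p$ and is independent of the walks. So the defining property of a core gives $\Ex[Y\mathbf 1_{\mathcal E}]\le\epsilon\psi$.

Let $c(v)$ be the probability that two independent scale-$j$ walks from $v$ both hit and yield intersecting sets $C^i$ and $C^{i'}$. Given two walks that hit and yield disjoint sets, $Y_iY_{i'}$ has mean $1$. Hence $\Ex[Y_iY_{i'}]\le\psi^2+\Lambda^2c(v)$ for $i\ne i'$, and $\mathrm{Var}\,Y\le\Lambda^2(1/d_j+c(v))$. It follows that
\[
\psi\Pr[\mathcal E]\ \le\ \Ex[Y\mathbf 1_{\mathcal E}]+\Ex|Y-\psi|\ \le\ \epsilon\psi+\Lambda\sqrt{1/d_j+c(v)} .
\]
Each step ends at $v$ with probability at most $\sigma$. So for $v\in Z_j$ we have $\psi\ge\gamma_j-2^j\sigma\ge\gamma_j/2$, and
\begin{equation}\label{eq:miss}
\Pr[\mathcal E]\ \le\ \epsilon+\frac{2\Lambda}{\gamma_j}\sqrt{1/d_j+c(v)} .
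\end{equation}

We now bound the average of $c(v)$ over $V$. Fix times $k,k'\in\{1,\dots,2^j\}$ and indices $\ell,\ell'\le J$. For each $v$, take a random walk of $k$ steps from $v$, and let $L(v)$ be the preimage, under its bijection, of the $\ell$-th element of the core at its end. Let $L'(u)$ be the $\ell'$-th element of $C_u$. Use arbitrary labels where these are undefined. By Lemma~\ref{lem:walks}(b), a second, independent walk of $k'$ steps from a uniform $v$ maps $L(v)$ to the $L'$-label of its end with probability at most $\sigma$. A union bound over $k,k',\ell,\ell'$ gives $\Ex_v\,c(v)\le4^jJ^2\sigma\le1/d_j$.

By~\eqref{eq:miss} and the concavity of the square root, the fraction in the claim is at most $\epsilon+(2\Lambda/\gamma_j)\sqrt{2/d_j}\le2\epsilon$.
\end{proof}

Call a test in a gadget of $Z_j$ \emph{bad} if it is counted in Claim~\ref{cl:escape} or Claim~\ref{cl:miss}, and \emph{good} otherwise. The bad tests have at most $3\epsilon N$ seats. A good test $b$ is linked at scale $j$ to some $r\in T$. She prefers $b$ to her fallback and does not block, so $b$ prefers all of $M(b)$ to her. Thus every member of $M(b)$ is a regular resident who belongs to the gadget of $b$ or is linked to $b$ at a scale at most $j$. In either case her gadget is in $Z_{j+1}$.

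Let $O=V\setminus Z_j$. Of the $n|O|$ regular residents of the gadgets in $O$,
\begin{itemize}
\item at most $(1-\nu)n|O|$ are at depots;
\item at most $2\epsilon N$ are at fallbacks, by the definition of $W$ and Claim~\ref{cl:cover};
\item at most $3\epsilon N$ are at bad tests;
\item at most $\epsilon N$ are at good tests, since these come from $Z_{j+1}\setminus Z_j$.
\end{itemize}
The others, at least $\nu n|O|-6\epsilon N$ of them, are at tests of gadgets in $O$. These tests have $\nu n|O|$ seats, so they hold at most $6\epsilon N$ extra residents. Bad tests hold at most $3\epsilon N$ more, and good tests hold none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} and Theorem~\ref{thm:strict}(II)]
Since $\epsilon$ can be arbitrarily small, Lemmas~\ref{lem:yes} and~\ref{lem:no} give hardness for every ratio below $1+\nu\kappa/(\nu+\kappa)$. This expression is continuous, so the values of $\alpha$ and $\nu$ below may be approached by rationals from below. For $\lambda$-bounded instances we give the depots upper quota $\lceil1/\lambda\rceil n$.

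For Theorem~\ref{thm:hard}(I), use the uniform version with $\alpha=\lambda$. Taking $\nu=1$ gives $1+\lambda/(1+\lambda)$. If $\lambda\le(\sqrt5-1)/2$, put $c=\sqrt{1-\lambda}$. Then $c(1+c)\ge1$, so we may take $\nu=1/(c(1+c))$. This gives $\kappa=1/(1+c)$ and $1/\nu+1/\kappa=(1+c)^2$, as required.

For Theorem~\ref{thm:hard}(II), use the unit version with $\alpha=\beta$ and $\nu=1$. There are no depots, all quotas are at most one, and $Q=\beta N=\beta|M_s|$. The same instances give the bounds $1+\beta/(1+\beta)$ and $\frac32$ for $\MAXSRSM$. Finally, $\alpha=0$ and $\nu=\frac12$ give the bound $\frac54$ for $\MAXSRSM$ on $\lambda$-bounded instances.
\end{proof}

\section{Relaxed stability: Algorithmic results}\label{sec:algo}

In this section we prove Theorem~\ref{thm:algo}. A linear program decides, fractionally, who should be forced to go where. We offer these assignments in a fractional market, compute a stable outcome of that market, and round it without loss. If $Q=0$ then $M_s$ is optimal, so we assume $Q\ge1$.

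We first secure the bound $|M|\ge|M_s|$, by a small variation of the algorithm in~\cite{KLNN}.

\begin{lemma}\label{lem:base}
A strictly relaxed stable matching of size at least $|M_s|$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Find a matching that gives each $h$ exactly $q^-(h)$ residents, and call these residents \emph{held}. The others run the resident-proposing Gale--Shapley algorithm, ignoring the held residents. Whenever a hospital has a held resident, and its held and accepted residents together exceed $q^-(h)$, it releases a held resident. She then starts proposing from the top of her list.

No total ever drops below $q^-(h)$, and at the end a hospital with a held resident has exactly $q^-(h)$ residents. A hospital that rejected $r$ ends with $q^+(h)$ better residents and no held one. So only held residents can block. Releasing all of them and continuing would produce a stable matching in which the currently unmatched residents stay unmatched. All stable matchings have the same size~\cite{Roth86}, so the size bound follows.
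\end{proof}

\subsection{A linear program over cutoffs}

Let $\rk_h(r)$ be the position of $r$ in the list of $h$, counted \emph{from the bottom} and starting at $1$. The \emph{cutoff} of $h$ in a matching is $1$ if $h$ is under-subscribed, and is the rank of its worst resident otherwise.

The variable $p_{hk}$ stands for the event that $h$ has cutoff $k$. The variables $x_{rhk}$ and $f_{rhk}$ stand for the events that, in addition, $r$ is assigned to $h$ \emph{voluntarily} or is \emph{forced} there. They are zero unless $(r,h)\in E$ and $k\le\rk_h(r)$. Write $x_{rh}=\sum_kx_{rhk}$, $f_{rh}=\sum_kf_{rhk}$ and $f_r=\sum_hf_{rh}$. We maximize $\sum_{r,h}(x_{rh}+f_{rh})$ over nonnegative variables, subject to
\begin{align}
\textstyle\sum_kp_{hk}&=1 &&\text{for all }h,\label{lp:p}\\
\textstyle\sum_h(x_{rh}+f_{rh})&\le1&&\text{for all }r,\label{lp:res}\\
\textstyle\sum_r(x_{rhk}+f_{rhk})&\le q^+(h)\,p_{hk}&&\text{for all }h,k,\label{lp:upper}\\
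\textstyle\sum_rf_{rhk}&=q^-(h)\,p_{hk}&&\text{for all }h,k,\label{lp:lower}\\
x_{rhk}&\le p_{hk}&&\text{for all }r,h,k,\label{lp:one}\\
\textstyle\sum_{k\le\rk_h(r)}p_{hk}&\le\textstyle f_r+\sum_{h'\ge_rh}x_{rh'}&&\text{for all }(r,h)\in E.\label{lp:stab}
\end{align}
Let $\LP$ be the optimal value, and fix an optimal solution.

\begin{lemma}\label{lem:relax}
$\LP\ge\OPT$.
\end{lemma}
\begin{proof}
Take an optimal matching. At each $h$, declare exactly $q^-(h)$ residents forced, including all the blocking ones. The resulting indicator variables satisfy \eqref{lp:p}--\eqref{lp:one}. Constraint~\eqref{lp:stab} is trivial unless $r$ is not forced and the cutoff of $h$ is at most $\rk_h(r)$. In that case $r$ does not block, so she is at $h$ or at a hospital she prefers to $h$.
\end{proof}

\subsection{The algorithm}

We use stable allocations~\cite{BB02}. Consider a bipartite multigraph in which edges have capacities, vertices have quotas, and each vertex ranks its edges strictly. An \emph{allocation} $w$ gives the edges nonnegative weights within their capacities, so that the load $w(a)$ of each vertex $a$ is within its quota. We write $|w|$ for the total weight. An edge is \emph{used} if its weight is positive. A vertex is \emph{saturated} if its load equals its quota.

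An edge is \emph{dominated at} an endpoint $a$ if $a$ is saturated and uses no edge that it ranks lower. The allocation is \emph{stable} if every edge below its capacity is dominated at one of its endpoints.

\begin{proposition}[\cite{BB02,Fleiner14,CM}]\label{prop:alloc}
For rational capacities and quotas, a stable allocation exists and can be computed in polynomial time.
\end{proposition}

Parallel edges are covered by the stable flow form of this result~\cite[Theorem~2]{CM}: subdivide every edge, and join the two sides to a source and a sink by arcs whose capacities are the quotas.

\head{The market $G_t$:}
Let $t\in(0,1)$ be rational and put $\theta=2t/(1+t)$. For each hospital $h$, let $k_h$ be the least $k$ with $p_{h1}+\dots+p_{hk}\ge\theta$. In $G_t$, residents have quota $1$ and each hospital $h$ has quota $q^+(h)$. Every edge $(r,h)$ has two copies:
\begin{itemize}
\item a \emph{voluntary} copy, with capacity $2$ and score $\rk_h(r)$;
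\item a \emph{forced} copy, with capacity $f_{rh}$ and score $\min\{\rk_h(r),k_h\}-\frac12$.
\end{itemize}
A hospital prefers higher scores and breaks ties arbitrarily. A resident ranks her forced copies first, in any order, and then her voluntary copies in her true order.

Let $w$ be a stable allocation of $G_t$. A voluntary copy never reaches its capacity, so it is always dominated at an endpoint. The forced copies of a resident have total capacity at most $1$. If one of them is below its capacity, she is therefore unsaturated or uses a voluntary copy. Hence
\begin{equation}\label{eq:forced}
\text{a forced copy below its capacity is dominated at its hospital.}
\end{equation}

\begin{lemma}\label{lem:round}
From $w$ we can compute in polynomial time a feasible relaxed stable matching $M_t$ with $|M_t|\ge|w|$, in which every saturated hospital is fully-subscribed.
\end{lemma}
\begin{proof}
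By \eqref{lp:p} and~\eqref{lp:lower}, the forced copies at $h$ have total capacity $q^-(h)$. If $h$ is unsaturated, they are all at capacity by~\eqref{eq:forced}. So $w(h)\ge q^-(h)$ for every $h$.

Build a flow network on the residents, the hospitals and a new node $\hat h$ for each $h$. A used voluntary copy gives an arc $r\to h$, and a used forced copy gives an arc $r\to\hat h$. The arc $\hat h\to h$ has capacity $q^-(h)$. Join a source to each resident, and each hospital to a sink, with bounds $\lfloor w(a)\rfloor$ and $\lceil w(a)\rceil$ on the arc of vertex $a$. The allocation $w$ is a feasible flow, so there is an integral flow of value at least $|w|$. Let $M_t$ be its matching. It is feasible, matches every saturated resident, and fills every saturated hospital.

At most $q^-(h)$ residents reach $h$ through forced copies. Let $r$ be unmatched or matched through a voluntary copy, and suppose that $h>_rM_t(r)$. The voluntary copy of $(r,h)$ is not dominated at $r$, so it is dominated at $h$. Thus $h$ is fully-subscribed, and all copies it uses have score at least $\rk_h(r)$. A copy of $(r',h)$ has score at most $\rk_h(r')$. Hence $h$ prefers all of $M_t(h)$ to $r$, and $r$ does not block.
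\end{proof}

The complete algorithm is in Fig.~\ref{fig:algo}. It runs in polynomial time.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
{\bf Input:} a feasible $\HRLQ$ instance with $Q\ge1$.
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item Solve the linear program.
\item For $i=1,\dots,|\RR|$, put $t=Q/(i+Q)$, compute a stable allocation of $G_t$, and round it to $M_t$.
\item Return the largest among the matchings $M_t$ and the matching of Lemma~\ref{lem:base}.
\end{enumerate}
\end{minipage}}
\caption{The approximation algorithm for $\MAXRSM$.}\label{fig:algo}
\end{figure}

\subsection{Approximation guarantee}\label{sec:guarantee}

Fix $t$ and $w$. We charge the loss $\LP-|w|$ to the hospitals. Each seat of a saturated hospital will pay $t^2$, and each unit of lower quota will pay $(1-t)^2$.

\head{Low cutoffs:}
We give each cutoff $k$ of $h$ a weight $\omega_{hk}\in[0,1]$. Informally, it says whether cutoff $k$ is at least as generous as $h$ is in $w$. Write $\tau_h=\sum_k\omega_{hk}p_{hk}$.

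If $h$ is unsaturated, all its weights are $0$. If $h$ is saturated, let $\sigma_h$ be the least score of a copy it uses. Put $\omega_{hk}=1$ for $k\le\lceil\sigma_h\rceil$ and $\omega_{hk}=0$ for larger $k$, with one exception: if $\sigma_h=k_h-\frac12$, choose the weight of $k_h$ so that $\tau_h=\theta$. The definition of $k_h$ makes this possible. It also shows, for saturated $h$, that
\begin{equation}\label{eq:tau}
\tau_h<\theta\ \text{ if }\ \sigma_h\le k_h-1,\qquad\qquad \tau_h\ge\theta\ \text{ if }\ \sigma_h\ge k_h .
\end{equation}
Define
\[
\lx_{rh}=\sum_k\omega_{hk}x_{rhk},\qquad \lf_{rh}=\sum_k\omega_{hk}f_{rhk},\qquad \hf_{rh}=f_{rh}-\lf_{rh},\qquad m_r=\sum_h(\lx_{rh}+f_{rh}).
\]
By~\eqref{lp:res} we have $0\le m_r\le1$.

\begin{lemma}\label{lem:facts}
The following hold for every edge $(r,h)$.
\begin{enumerate}[label=(\alph*)]
\item If the voluntary copy is dominated at $h$, then $\lx_{rh}=x_{rh}$ and $\hf_{rh}=0$. This applies in particular if $r$ is unsaturated.
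\item If the voluntary copy is used, then $m_r\ge\tau_h$.
\item If the forced copy is used, then $\tau_h\le\theta$.
\item If the forced copy is below its capacity and $\hf_{rh}>0$, then $\tau_h\ge\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Here $\rk_h(r)\le\sigma_h$, so $\omega_{hk}=1$ for all $k\le\rk_h(r)$.

(b) For $h'>_rh$, the voluntary copy of $(r,h')$ is not dominated at $r$. So it is dominated at $h'$, and $\lx_{rh'}=x_{rh'}$ by (a). Also $\omega_{hk}=0$ for $k>\rk_h(r)$, since $h$ is unsaturated or $\lceil\sigma_h\rceil\le\rk_h(r)$. By \eqref{lp:one} and~\eqref{lp:stab},
\[
\tau_h-\lx_{rh}=\sum_{k\le\rk_h(r)}\omega_{hk}(p_{hk}-x_{rhk})\le\sum_{k\le\rk_h(r)}p_{hk}-x_{rh}\le f_r+\sum_{h'>_rh}\lx_{rh'} .
\]
Adding $\lx_{rh}$ gives $\tau_h\le m_r$.

(c) Either $h$ is unsaturated and $\tau_h=0$, or $\sigma_h\le k_h-\frac12$.

(d) By~\eqref{eq:forced}, $h$ is saturated and $\min\{\rk_h(r),k_h\}-\frac12\le\sigma_h$. Suppose that $\tau_h<\theta$. Then $\sigma_h\le k_h-1$, so the minimum is $\rk_h(r)$, and $\rk_h(r)\le\lceil\sigma_h\rceil$. Thus $\omega_{hk}=1$ for all $k\le\rk_h(r)$, which gives $\hf_{rh}=0$.
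\end{proof}

\head{Charging the loss:}
Define a nondecreasing function $F:[0,1]\to[0,1-t^2]$ by
\[
F(m)=\frac{(1-t)^2}{1-m}\quad\text{for }m\le\theta,\qquad\qquad F(m)=1-t^2\quad\text{for }m\ge\theta .
\]
The two expressions agree at $\theta$, because $1-\theta=(1-t)/(1+t)$. For all $m\in[0,1]$,
\begin{equation}\label{eq:F}
(1-m)F(m)\le(1-t)^2\qquad\text{and}\qquad m(1-F(m))\le t^2 .
\end{equation}
Both are immediate for $m\ge\theta$. For $m\le\theta$ the first is an equality, and the second follows from the identity $t^2-m(1-F(m))=(m-t)^2/(1-m)$.

Give each resident two numbers:
\[
(y_r,z_r)=\begin{cases}(F(m_r),\ m_rF(m_r))&\text{if $r$ is saturated,}\\ (1,\ 1)&\text{otherwise.}\end{cases}
\]
They lie in $[0,1]$, and $y_r-z_r\le(1-t)^2$ by~\eqref{eq:F}. By Lemma~\ref{lem:facts}(b),
\begin{equation}\label{eq:credit}
z_r\ge\tau_hF(\tau_h)\quad\text{whenever the voluntary copy of $(r,h)$ is used.}
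\end{equation}
Let $w_{rh}$ be the total weight on the copies of $(r,h)$. The \emph{charge} of $h$ is
\[
\Delta_h=\sum_r\big(y_r(\lx_{rh}+f_{rh})-z_rw_{rh}\big).
\]

\begin{lemma}\label{lem:sum}
$\LP-|w|\le\sum_h\Delta_h$.
\end{lemma}
\begin{proof}
We have $\sum_h\Delta_h=\sum_r(y_rm_r-z_rw(r))$. So it suffices to show, for each $r$, that
\[
\textstyle\sum_h(x_{rh}+f_{rh})-w(r)\ \le\ y_rm_r-z_rw(r).
\]
If $r$ is saturated, the left side is at most $0$ and the right side is $0$. If $r$ is unsaturated, the two sides are equal by Lemma~\ref{lem:facts}(a).
\end{proof}

\begin{lemma}\label{lem:charge}
If $h$ is unsaturated, then $\Delta_h\le(1-t)^2q^-(h)$. If $h$ is saturated, then $\Delta_h\le t^2q^+(h)+(1-t)^2q^-(h)$.
\end{lemma}
\begin{proof}
{\em Case 1: $h$ is unsaturated.} Then $\lx_{rh}=0$, and $w_{rh}\ge f_{rh}$ by~\eqref{eq:forced}. So $\Delta_h\le\sum_r(y_r-z_r)f_{rh}\le(1-t)^2q^-(h)$.

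{\em Case 2: $h$ is saturated.} Write $\tau=\tau_h$, and let $g_r$ be the weight on the forced copy of $(r,h)$. The weights $w_{rh}$ sum to $q^+(h)$. By~\eqref{eq:credit},
\[
\sum_rz_rw_{rh}\ \ge\ \tau F(\tau)\,q^+(h)+\sum_r\big(z_r-\tau F(\tau)\big)g_r .
\]
Therefore $\Delta_h\le\sum_r(\lx_{rh}+D_r)-\tau F(\tau)q^+(h)$, where
\[
D_r=\big(y_r-z_r+\tau F(\tau)\big)g_r+y_r(f_{rh}-g_r).
\]

We claim that $D_r\le\lf_{rh}+F(\tau)\hf_{rh}$. If $g_r>0$, then $\tau\le\theta$ by Lemma~\ref{lem:facts}(c). The coefficient of $g_r$ is then at most $(1-t)^2+\tau F(\tau)=F(\tau)$. So in every case
\[
D_r\le F(\tau)g_r+y_r(f_{rh}-g_r).
\]
If $\hf_{rh}=0$, this is at most $f_{rh}=\lf_{rh}$. If $\hf_{rh}>0$, then $r$ is saturated by Lemma~\ref{lem:facts}(a), so $y_r\le1-t^2$. By Lemma~\ref{lem:facts}(d), either $g_r=f_{rh}$ or $F(\tau)=1-t^2$. Both give $D_r\le F(\tau)f_{rh}$, and the claim follows.

By~\eqref{lp:upper} we have $\sum_r(\lx_{rh}+\lf_{rh})\le\tau q^+(h)$. By~\eqref{lp:lower} we have $\sum_r\hf_{rh}=(1-\tau)q^-(h)$. Hence
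\[
\Delta_h\ \le\ \tau\big(1-F(\tau)\big)q^+(h)+(1-\tau)F(\tau)\,q^-(h),
\]
and~\eqref{eq:F} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Let $M$ be the output. Let $C_t$ be the total upper quota of the hospitals that are fully-subscribed in $M_t$. Lemmas~\ref{lem:relax}, \ref{lem:round}, \ref{lem:sum} and~\ref{lem:charge} give
\[
\OPT\ \le\ |M_t|+t^2C_t+(1-t)^2Q .
\]
Let $C$ be the largest $C_t$ among the runs. If $C=0$, an unmatched resident would block $M_t$, so all residents are matched and $M$ is optimal. Otherwise $1\le C\le|M|\le|\RR|$, and the run with $t=Q/(C+Q)$ shows that
\begin{equation}\label{eq:harm}
\OPT-|M|\ \le\ \frac{CQ}{C+Q}\ =\ \min_{u\in[0,1]}\big(u^2C+(1-u)^2Q\big).
\end{equation}
As $C\le|M|$, this proves~\eqref{eq:main}. On a $\beta$-light instance we have $Q\le\beta|M_s|\le\beta|M|$, which gives the ratio $1+\beta/(1+\beta)$.

Now let the instance be $\lambda$-bounded. In a run with $C_t=C$, the under-subscribed hospitals have total lower quota at least $Q-\lambda C$. Since $M_t$ is feasible,
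\[
(1-\lambda)C+Q\le|M| .
\]
Put $c=\sqrt{1-\lambda}$. Taking $u=c/(1+c)$ in~\eqref{eq:harm} gives
\[
\OPT-|M|\le\frac{(1-\lambda)C+Q}{(1+c)^2}\le\frac{|M|}{(1+c)^2}.
\]
If $\lambda\ge(\sqrt5-1)/2$, then $\lambda^2+\lambda-1\ge0$, and $u=\lambda/(1+\lambda)$ gives
\[
\OPT-|M|\le\frac{\big((1-\lambda)C+Q\big)+(\lambda^2+\lambda-1)C}{(1+\lambda)^2}\le\frac{\lambda}{1+\lambda}\,|M| .
\]
So the ratio is at most $\rho(\lambda)$.
\end{proof}

\section{Strict relaxed stability}\label{sec:strict}

In this section we prove Theorem~\ref{thm:strict}(I), and $\OPT$ denotes the optimum of $\MAXSRSM$. Call $h$ \emph{flexible} if $0<q^-(h)<q^+(h)$. The two notions differ only at flexible hospitals, and we change the algorithm only there.

\head{The linear program:}
A flexible hospital gets an additional cutoff $0$, which stands for having exactly $q^-(h)$ residents. All sums and constraints over its cutoffs now include $k=0$. For such a hospital, replace~\eqref{lp:lower} by
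\[
\sum_rf_{rh0}=q^-(h)p_{h0},\qquad x_{rh0}=0,\qquad f_{rhk}=0\ \ (k\ge1),\qquad \sum_rx_{rh}\ge q^-(h)(1-p_{h0}).
\]
To see that still $\LP\ge\OPT$, take a strictly relaxed stable matching. If a flexible hospital has exactly $q^-(h)$ residents, give it cutoff $0$ and declare them all forced. Otherwise give it its usual cutoff and declare none of them forced. Every blocking resident is then forced, and a hospital with cutoff $0$ is under-subscribed. So the proof of Lemma~\ref{lem:relax} applies.

\head{The market:}
For each flexible $h$, choose numbers $0\le e_{rh}\le x_{rh}$ with sum $q^-(h)(1-p_{h0})$. Give each edge $(r,h)$ a third, \emph{reserve} copy of capacity $e_{rh}$. A resident ranks her forced and reserve copies above her voluntary ones. Their total capacity is at most $1$, so~\eqref{eq:forced} holds for both kinds.

Also add a \emph{filler} vertex of quota $q^+(h)-q^-(h)$, joined only to $h$ by an edge of capacity $q^+(h)$. The hospital ranks its voluntary copies first, in its true order. They are followed by the filler, then the forced copies, and then the reserve copies. Compute a stable allocation, delete the fillers, and round as in Lemma~\ref{lem:round}, treating reserve copies as forced. From now on $w(h)$ and $|w|$ exclude the fillers.

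\begin{lemma}\label{lem:strictround}
Every flexible hospital has $w(h)\ge q^-(h)$, with equality if it uses a forced or reserve copy. The rounded matching $M_t$ is strictly relaxed stable, and $|M_t|\ge|w|$.
\end{lemma}
\begin{proof}
The forced and reserve copies at $h$ have total capacity $q^-(h)$. If all of them are at capacity, then $w(h)\ge q^-(h)$. Otherwise $h$ is saturated, counting the filler, and the filler's quota gives the same bound. If $h$ uses a forced or reserve copy, the filler's edge is not dominated at $h$. This edge is below its capacity, so the filler is saturated and $w(h)\le q^-(h)$.

Rounding preserves integral loads. Hence a flexible hospital that receives a resident through a forced or reserve copy has exactly $q^-(h)$ residents in $M_t$. If a voluntary copy is dominated at a flexible hospital, then that hospital uses only voluntary copies and $w(h)=q^+(h)$. So, as in Lemma~\ref{lem:round}, residents who are unmatched or matched through voluntary copies do not block.
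\end{proof}

We now define the weights of a flexible hospital $h$. Put $\omega_{h0}=1$. If $h$ uses only voluntary copies, and in particular not the filler, put $\omega_{hk}=1$ exactly for $k\le\sigma_h$. Otherwise put $\omega_{hk}=0$ for all $k\ge1$. In the second case no voluntary copy is dominated at $h$.

Keep all other definitions of Section~\ref{sec:guarantee}, with $w_{rh}$ including the reserve copy. Parts (a) and (b) of Lemma~\ref{lem:facts} hold for all edges, with the same proofs. Hence so do~\eqref{eq:credit} and Lemma~\ref{lem:sum}. Parts (c) and (d), and Lemma~\ref{lem:charge}, still hold for hospitals that are not flexible.

\begin{lemma}\label{lem:strictcharge}
If $h$ is flexible, then $\Delta_h\le\max\{t^2|M_t(h)|,\ (1-t)^2q^-(h)\}$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_h$.

{\em Case 1: $h$ uses only voluntary copies.} Some forced or reserve copy is then below its capacity, so $h$ is saturated and $w(h)=|M_t(h)|=q^+(h)$. Since $f_{rh}=\lf_{rh}$, constraint~\eqref{lp:upper} gives $\sum_r(\lx_{rh}+f_{rh})\le\tau q^+(h)$. By \eqref{eq:credit} and~\eqref{eq:F}, $\Delta_h\le\tau(1-F(\tau))q^+(h)\le t^2|M_t(h)|$.

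{\em Case 2: $h$ uses some other edge.} Then $\tau=p_{h0}$, all $\lx_{rh}$ are zero, and $\sum_rf_{rh}=\tau q^-(h)$. Let $g$ be the total weight on the forced copies at $h$. If $g=\tau q^-(h)$, then $\Delta_h\le\sum_r(y_r-z_r)f_{rh}\le(1-t)^2q^-(h)$.

Otherwise some forced copy is dominated at $h$, so no reserve copy is used. By Lemma~\ref{lem:strictround}, the voluntary copies then have weight at least $q^-(h)-g$. Using~\eqref{eq:credit},
\[
\Delta_h\ \le\ (1-t)^2g+\big(\tau q^-(h)-g\big)-\tau F(\tau)\big(q^-(h)-g\big).
\]
The right side is affine in $g$. At $g=0$ it is at most $t^2q^-(h)\le t^2|M_t(h)|$, by~\eqref{eq:F}. At $g=\tau q^-(h)$ it is at most $(1-t)^2q^-(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}(I)]
Run the algorithm of Fig.~\ref{fig:algo} with these changes, and let $M$ be its output. It is strictly relaxed stable and $|M|\ge|M_s|$, by Lemmas~\ref{lem:base} and~\ref{lem:strictround}. By Lemmas~\ref{lem:charge} and~\ref{lem:strictcharge}, every hospital has $\Delta_h\le t^2|M_t(h)|+(1-t)^2q^-(h)$. Therefore
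\[
\OPT\le(1+t^2)|M|+(1-t)^2Q
\]
for every $t$ that is tried. Taking $t=Q/(|M|+Q)$ proves~\eqref{eq:main}. The ratios $\frac32$ and $1+\beta/(1+\beta)$ follow from $Q\le|M|$ and $Q\le\beta|M|$ respectively.

If $q^-(h)<q^+(h)$ for all $h$, then every hospital is flexible or has lower quota zero. In the run with $i=Q$ we have $t=\frac12$, and the two lemmas give $\Delta_h\le|M_t(h)|/4$ for every $h$. Hence $\OPT\le\frac54|M|$.
\end{proof}

\section{Discussion}\label{sec:disc}

Under the UGC and $\Poly\ne\NP$, we have determined how well the largest relaxed stable matching can be approximated, for two definitions of relaxed stability and two measures of the lower quotas. One quantity governs both sides for $\MAXRSM$. With $C$ seats at fully-subscribed hospitals and total lower quota $Q$, the algorithm loses at most $CQ/(C+Q)$ residents. The reduction hides almost that many, with $C=\nu N$ seats at tests and $Q=\kappa N$.

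Several questions remain. Our algorithm solves a linear program, and it would be useful to reach the same ratios by proposals alone. Our hard instances have long preference lists, so better ratios may be possible for short lists. We also do not know the curves when both sides have lower quotas, as in~\cite{NNR}.

\appendix
\section{Missing proofs from Section~\ref{sec:hard}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:walks}]
After the copying, the degrees are constant on each side, so $P$ is symmetric. A step is equally likely to end at each copy of a vertex, so every entry is at most $\sigma$.

For (a), each of the two edges of a step from a uniform vertex is a uniformly random edge. So each is violated by an optimal labelling with probability at most $\eta$.

For (b), label each $v'\in V'$ at random as follows. Take a random edge from $v'$ to $V$, followed by $i-1$ steps, and pull the $L'$-label of the endpoint back to $v'$. The probability in (b) is the expected fraction of edges satisfied by these labels together with $L$. It is therefore at most the value of the game.
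\end{proof}

The proof of Lemma~\ref{lem:core} follows~\cite{DS05,KR08}. The \emph{total influence} $I_p(\DD)$ is the expected number of labels whose addition to or removal from $A\sim\mu_p$ changes whether $A\in\DD$.

\begin{proposition}[Russo~\cite{Russo82}, Friedgut~\cite{Friedgut98}; see also~\cite{DS05}]\label{prop:RF}
If $\DD$ is down-closed, then $\frac{d}{dp}\mu_p(\DD)=-I_p(\DD)$. Further, for every closed interval inside $(0,1)$ and all $I,\delta>0$, there is a $J$ with the following property. If $p$ lies in the interval and $I_p(\DD)\le I$, then $\mu_p(\DD\,\triangle\,\DD')\le\delta$ for some family $\DD'$ in which membership depends on at most $J$ labels.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
By the mean value theorem, some $p'\in[\tau-\epsilon,\tau]$ has $I_{p'}(\DD)\le1/\epsilon$. Apply Proposition~\ref{prop:RF} with $\delta=\epsilon^2/2$. We get a family $\DD'$ that depends on a set $C$ of at most $J$ labels. Since $\mu_{p'}(\DD)\ge\mu_\tau(\DD)\ge\epsilon$, we have $\mu_{p'}(\DD')\ge\epsilon/2$. Hence $\Pr[A\notin\DD\mid A\in\DD']\le\epsilon$ for $A\sim\mu_{p'}$.

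So some $B\subseteq C$ satisfies $\Pr[A\in\DD\mid A\cap C=B]\ge1-\epsilon$. As $\DD$ is down-closed, this probability does not decrease when we replace $B$ by $\emptyset$ and then $p'$ by $\tau-\epsilon$.
\end{proof}

\end{document}
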